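# Observability estimates for the wave equation outside a light cone and the parity of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the observability of the Dirichlet wave equation in dimension $n\ge2$, with smooth variable coefficients and time-dependent lower order terms, from regions lying outside a light cone whose vertex is inside the domain. The squared distance to the vertex is assumed to be at least as convex as in Euclidean space. The known estimates require a slight enlargement of such a region, without which the geometric control condition fails. We show that the enlargement can be dropped if and only if $n$ is odd. For even $n$, the best constant for an enlargement of width $\varepsilon$ is comparable to $|\log\varepsilon|^2$. With no enlargement exactly one logarithm of a derivative is then lost, except for internal observation in the plane, where no Sobolev norm is observed. The results cover the internal region of Fu and Liao, with the vertex away from the observed layer, and boundary observation of strictly star-shaped domains.

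**2020 Mathematics Subject Classification.** 93B07, 93B05, 35L05, 35S30

**Key Words.** Observability estimate, light cone, geometric control condition, Carleman estimate, plane waves.

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ ($n\ge2$) be a bounded domain with $C^\infty$ boundary $\Gamma$. For $T>0$, write $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\Gamma$. We fix a symmetric positive definite matrix $(h^{jk})$ with entries in $C^\infty(\overline\Omega)$ and study the equation

$$
\begin{cases}
w_{tt}-\sum_{j,k=1}^n(h^{jk}w_{x_j})_{x_k}=qw+\sum_{k=1}^nq_1^kw_{x_k}+q_2w_t&\text{in }Q,\\
w=0&\text{on }\Sigma,\\
w(0)=w_0,\quad w_t(0)=w_1&\text{in }\Omega.
\end{cases}\tag{1.1}
$$

All coefficients are real. Except in Theorem 2.4, $q,q_1^k,q_2\in C^\infty(\overline Q)$. An observability estimate from $\mathcal K\subset Q$ is an inequality

$$
|w_0|^2_{L^2(\Omega)}+|w_1|^2_{H^{-1}(\Omega)}\le C\int_{\mathcal K}|w|^2\,dxdt.\tag{1.2}
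$$

Carleman estimates give (1.2) for suitable cylinders $(0,T)\times\omega$, see [20, 10]. Shao [18] found, for boundary observation with $(h^{jk})=I_n$, that the observation can be restricted to the exterior $|t-T/2|<|x-x_0|$ of a light cone. Jena [12] proved the internal version, and Jena and Shao [13] treated Lorentzian manifolds. Fu and Liao [9] obtained (1.2) for variable coefficients and a still smaller region.

When $x_0\in\Omega$, all these works observe on *a neighborhood of the closure* of the region, because they add two Carleman estimates with different vertices. We ask whether this enlargement is necessary, and how the constant behaves as it shrinks. There is good reason to think it necessary: a light ray through the vertex runs along the edge of the region and never enters it, so the geometric control condition [2, 14] fails. For this reason Shao [18, Remark 1.11] did not expect the estimate to hold without enlargement.

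We prove that it does hold for odd $n\ge3$ and that it fails for even $n$, whatever the lower order terms are. In even dimensions we also find the exact size of the failure.

The closest earlier results concern the free wave equation in $\mathbb R^n$. There the energy remaining in $\{|x|>|t|\}$ as $t\to\pm\infty$ controls the total energy for odd $n$ (Duyckaerts, Kenig and Merle [8]) but not for even $n$ (Côte, Kenig and Schlag [6]). Côte and Laurent [7] describe this exterior energy through the Radon transform. Logarithmically weakened estimates for a radial problem appear in [5]. In control theory, the use of Huygens' principle for the free equation in odd dimensions goes back to Russell [17], and Avdonin and Ivanov [1] studied the radial circular membrane at the critical time. For other borderline phenomena related to geometric control, see [4, 19].

Equation (1.1) has no Huygens principle, radiation field or rotational symmetry. We instead pair $w$ with distorted plane waves to obtain a function $G(s,\theta)$, which replaces the Radon transform. Up to compact terms, the observation after time $T/2$ controls $G$ in $H^{(n-3)/2}$ on $\{s>0\}$, and the observation before $T/2$ controls it on $\{s<0\}$. The two halves can be glued for an integer exponent $(n-3)/2\ge0$. For even $n$ the exponent is one of the exceptional half-integers of Lions and Magenes [16].

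Section 2 states the results and Section 3 contains three lemmas. The four theorems are proved in Sections 4–7, and the Carleman estimate in Appendix A.

## 2 Statement of the main results

Let $g=(h^{jk})^{-1}$. Gradients, Hessians, volumes and the outer unit normal $\nu$ refer to the metric $g$.

**Condition 2.1.** There are $x_0\in\Omega$ and $d\in C^\infty(\overline\Omega)$, with $d(x_0)=0$ and $d>0$ elsewhere, such that

$$
|\nabla d|^2=4d,\qquad \nabla^2d\ge2g\qquad\text{on }\overline\Omega.\tag{2.1}
$$

We put $\rho=\sqrt d$. This is the limiting case of the normalization in [9] in which $|t-T/2|=\rho(x)$ is a light cone. The condition holds with $d=|x-x_0|^2$ if $(h^{jk})=I_n$. By Hessian comparison, it also holds for the squared distance whenever $g$ extends to a complete metric of nonpositive curvature on $\mathbb R^n$.

Let $\Gamma_0=\{x\in\Gamma:\partial_\nu d>0\}$, and let $\mathcal O_\delta(\Gamma_0)$ be its open Euclidean $\delta$-neighborhood. For $0<\delta_0<\delta$ set $\omega=\mathcal O_\delta(\Gamma_0)\cap\Omega$ and $\omega_0=\mathcal O_{\delta_0}(\Gamma_0)\cap\Omega$. For $\delta_1\in(0,1/2)$ and $\varepsilon\ge0$ define

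$$
\begin{aligned}
\mathcal D_\varepsilon&=\{(t,x)\in\mathbb R\times\overline\Omega:\ |t-T/2|<\rho(x)+\varepsilon\},\qquad \Sigma_\varepsilon=\Sigma\cap\mathcal D_\varepsilon,\\
\mathcal K_\varepsilon&=\Big[\big(\tfrac T2-\delta_1T,\tfrac T2+\delta_1T\big)\times\omega_0\Big]\cup\Big[\big((0,T)\times(\omega\setminus\omega_0)\big)\cap\mathcal D_\varepsilon\Big].
\end{aligned}
$$

Thus $\mathcal K_0$ is the region of [9]. We treat internal and boundary observation together.

**Condition 2.2.** We are in one of the following two cases.

**(I)** $x_0\notin\overline\omega$, $\ T>2\max_{\overline\Omega\setminus\mathcal O_\delta(\Gamma_0)}\rho\ $ and $\ \delta_1T<\inf_\omega\rho$. We then put $m=0$ and $N_\varepsilon(w)=|w|_{L^2(\mathcal K_\varepsilon)}$.

**(B)** $\Gamma_0=\Gamma$ and $T>2\max_{\overline\Omega}\rho$. We then put $m=1$ and $N_\varepsilon(w)=|\partial_\nu w|_{L^2(\Sigma_\varepsilon)}$.

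The restriction on $\delta_1$ serves only to ensure $\mathcal K_\varepsilon\subset\mathcal D_\varepsilon$. Case (B) includes every smooth bounded convex Euclidean domain, with any $x_0\in\Omega$.

Let $\mathcal A=-\Delta_g$ with the Dirichlet condition. Let $V^\sigma=D(\mathcal A^{\sigma/2})$, defined by duality for $\sigma<0$, and put $\mathcal H^\sigma=V^\sigma\times V^{\sigma-1}$. Then $\mathcal H^0=L^2\times H^{-1}$ and $\mathcal H^1=H_0^1\times L^2$. With $\Lambda=\log(2+\mathcal A)$, we write, for a solution $w$,

$$
\|w\|_\sigma=|(w_0,w_1)|_{\mathcal H^\sigma},\qquad \|w\|_{\log}=|\Lambda^{-1}(w_0,w_1)|_{\mathcal H^m}.
$$

The estimates below are asserted for all data in $\mathcal H^m$. Constants may depend on the geometry, $T$ and the coefficients, but not on $w$ or $\varepsilon$.

**Theorem 2.1.** *Assume Conditions 2.1 and 2.2, and let $n\ge3$ be odd. Then*

$$
\|w\|_m\le CN_0(w).\tag{2.2}
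$$

**Theorem 2.2.** *Assume Conditions 2.1 and 2.2, and let $n$ be even.*

*(i) The estimate $|\Lambda^{-\kappa}(w_0,w_1)|_{\mathcal H^m}\le CN_0(w)$ fails for every $\kappa\in[0,1)$. In particular, (2.2) fails.*

*(ii) If $(n,m)\ne(2,0)$, then $\|w\|_{\log}\le CN_0(w)$.*

*(iii) Let $(n,m)=(2,0)$, and let $E$ be the solution with data $(0,\boldsymbol\delta_{x_0})$ at time $T/2$, where $\boldsymbol\delta_{x_0}$ is the Dirac mass. Then*

$$
\inf_{c\in\mathbb R}\|w-cE\|_{\log}\le CN_0(w).
$$

*Moreover, there are finite energy solutions $e_L$ with $N_0(e_L)\to0$ and $\|e_L-E\|_{-1/4}\to0$ as $L\to\infty$. Hence $N_0$ controls no Sobolev norm of the data.*

**Theorem 2.3.** *Assume Conditions 2.1 and 2.2, and let $n$ be even. Let $\mathcal C(\varepsilon)$ be the best constant in $\|w\|_m^2\le\mathcal C(\varepsilon)N_\varepsilon(w)^2$. For all small $\varepsilon>0$,*

$$
C^{-1}|\log\varepsilon|^2\le\mathcal C(\varepsilon)\le C|\log\varepsilon|^2.
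$$

The dichotomy persists for the lower order terms allowed in [9].

**Theorem 2.4.** *Assume Conditions 2.1 and 2.2(I), with $n\ge2$, and let only $q\in L^\infty(Q)$ and $q_1^k,q_2\in W^{1,\infty}(Q)$. Then (1.2) holds with $\mathcal K=\mathcal K_0$ if and only if $n$ is odd.*

**Remark 2.1.** For a Euclidean ball of radius $R$ centered at $x_0$, the set $\Sigma_\varepsilon$ is the whole boundary during a time $2R+2\varepsilon$. So in odd dimensions boundary observability holds at the critical time $2R$ for all smooth lower order terms, and in even dimensions it holds for none. For the free equation in even dimensions, the best constant on $(0,T)\times\Gamma$ is comparable to $\log^2(T-2R)$ as $T\downarrow2R$.

**Remark 2.2.** If $n=1$, then $E$ has data in $\mathcal H^0$ and vanishes on $\mathcal K_0$, so (1.2) fails.

**Remark 2.3.** Unlike [9], we need $\Gamma$ and $h^{jk}$ to be smooth. Our proofs also use compactness, so the constants are not explicit in the lower order coefficients.

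## 3 Some preliminaries

From now on we shift time so that the vertex is $(0,x_0)$, and $(w_0,w_1)$ denotes the Cauchy data at that time. We extend the lower order coefficients to all $t$, with compact support, and write the equation as

$$
Pw=0,\qquad P=-\Box+B+p,\qquad \Box=\Delta_g-\partial_t^2,
$$

where $B=b^0\partial_t+b\cdot\nabla$ is a vector field and $p$ is a function.

The operator $B+p$ maps $\mathcal H^\sigma$ to $V^{\sigma-1}$ for $\sigma=-1/3$ and $\sigma=4/3$. By Duhamel's formula and interpolation, the equation is well posed in $\mathcal H^\sigma$, uniformly for $\sigma\in[-1/3,4/3]$. Since $\int_0^{1/4}\sigma\lambda^{-2\sigma}d\sigma\asymp\log^{-2}(2+\lambda)$ for $\lambda$ bounded away from zero,

$$
\|w\|^2_{\log}\asymp\int_0^{1/4}\sigma\|w\|^2_{m-\sigma}\,d\sigma.\tag{3.1}
$$

The time shift therefore replaces all our norms by equivalent ones.

We use freely the energy estimates, finite propagation speed and the hidden regularity of $\partial_\nu w$, see [15]. Green's formula reads

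$$
\mathcal W(w,v):=\int_\Omega(w_tv-wv_t+b^0wv)\big|_{t=0}
=\pm\int_{\pm t>0}\int_\Omega wP^*v\ \mp\int_{\pm t>0}\int_\Gamma v\,\partial_\nu w\tag{3.2}
$$

for $v$ vanishing at large $|t|$. If $w$ does not have finite energy, we take $v=0$ on the boundary and the last term is absent.

The first lemma follows from a Carleman estimate of the type used in [10, 9].

**Lemma 3.1.** *For every compact $F\subset\mathcal D_0$ there is a compact $F'\subset\mathcal D_0$ such that, for each $\eta>0$,*

$$
|z|_{H^1(F)}\le C_\eta\Big(|Pz|_{L^2(F')}+|\partial_\nu z|_{L^2(F'\cap(\mathbb R\times\Gamma_0))}\Big)+\eta|z|_{L^2(F')}
$$

*whenever $z\in H^1_{\rm loc}(\mathcal D_0)$ vanishes on the lateral boundary and $Pz\in L^2_{\rm loc}(\mathcal D_0)$. The constants are uniform for $B$ bounded in $W^{1,\infty}$ and $p$ bounded in $L^\infty$.*

The proof is in Appendix A. In case (I), fix $\delta'\in(\delta_0,\delta)$ such that $\rho<T/2$ on $\overline\Omega\setminus\mathcal O_{\delta'}(\Gamma_0)$, and put

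$$
\mathcal S=\{x\in\overline\Omega:\ \delta'<\operatorname{dist}(x,\Gamma_0)<\delta\}.
$$

The next lemma deals with the data away from the vertex.

**Lemma 3.2.** *(i) If $\chi\in C_c^\infty(\Omega)$ equals $1$ near $x_0$, then for data in $\mathcal H^m$*

$$
|(1-\chi)(w_0,w_1)|_{\mathcal H^m}\le CN_0(w)+C\|w\|_{m-1/3}.
$$

*(ii) Let $w^j$ have data in $\mathcal H^m$, with $N_0(w^j)\to0$ and $\|w^j-w\|_{m-1/3}\to0$. Then $w=0$ if $(n,m)\ne(2,0)$, and $w\in\mathbb RE$ if $(n,m)=(2,0)$.*

*Proof.* Put $F_1=[-t_1,t_1]\times\operatorname{supp}(1-\chi)$, which lies in $\mathcal D_0$ for small $t_1$. For (i) it is enough to bound $|w|_{H^m(F_1)}$ by the right-hand side. Indeed, let $\beta\in C_c^\infty(-t_1,t_1)$ equal $1$ near $0$. If $m=1$, apply the energy estimate to $\beta(1-\chi)w$. If $m=0$, use (3.2) with $v=\beta(1-\chi)y$, where $y$ ranges over the finite energy Dirichlet solutions of $P^*y=0$.

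For (ii) it is enough to show that $(w_0,w_1)$ is supported at $x_0$. Both components are then combinations of derivatives of $\boldsymbol\delta_{x_0}$, and a nonzero combination of order $k$ lies in $H^s$ only for $s<-k-n/2$.

In case (B), the bound on $F_1$ is Lemma 3.1. Applying that lemma to $w^j$, and letting $j\to\infty$ and then $\eta\to0$, gives $w=0$ in $\mathcal D_0$.

In case (I) we measure regularity by time derivatives. Put

$$
Y^k=\langle D_t\rangle^{-k}L^2(\mathbb R\times\Omega),\qquad X^k=\langle D_t\rangle^{1-k}H_0^1(\mathbb R\times\Omega).
$$

For cutoffs in $C_c^\infty(\mathbb R\times\overline\Omega)$, write $\zeta\prec\zeta_1$ if $\zeta_1=1$ near $\operatorname{supp}\zeta$. Every solution satisfies

$$
|\zeta w|_{X^k}\le C|\zeta_1w|_{Y^k}\qquad(\zeta\prec\zeta_1).\tag{3.3}
$$

To see this, let $y$ be smooth and zero on the boundary. Then $\int\zeta w\,\Box y=\int w\,(\zeta\Box y+P^*(\zeta y))$, and the operator acting on $y$ has first order. So $(\partial_t^2+\mathcal A)(\zeta w)$ is bounded in $H^{k-1}(\mathbb R;H^{-1})$ by the right-hand side of (3.3). Now expand in the time frequency $\tau$ and the eigenvalues $\lambda^2$ of $\mathcal A$, and use $\lambda\le|\tau|+|\lambda^2-\tau^2|/\lambda$.

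For data in $\mathcal H^{-1/3}$, the equation gives $\mathcal Aw\in H^{-1}_{\rm loc}(\mathbb R;V^{-4/3})$, so $w$ is locally in $Y^{-1}$. By (3.3),

$$
|\zeta w|_{X^{-1}}\le C\|w\|_{-1/3}.\tag{3.4}
$$

Choose $\psi\in C^\infty(\overline\Omega)$ equal to $0$ near $\overline{\Gamma_0}$ and to $1$ on $\Omega\setminus\omega$, with $\operatorname{supp}\nabla\psi\subset\mathcal S$. Put $u=\psi w$. Given $\zeta\in C_c^\infty(\mathcal D_0)$, take $F'$ from Lemma 3.1 for $F=\operatorname{supp}\zeta$. Choose $\zeta\prec\zeta_1\prec\zeta_2\prec\zeta_3$ in $C_c^\infty(\mathcal D_0)$ with $\zeta_1=1$ on $F'$.

Suppose that $u$ is locally in $X^{k-1}$ on $\mathcal D_0$. Let $K_\iota=\langle D_t\rangle^{k-1}e^{-\iota D_t^2}$ for $0<\iota<1$, and $z=K_\iota(\zeta_2u)$. Then

$$
\zeta_1Pz=\zeta_1K_\iota\zeta_2Pu+\zeta_1[B+p,K_\iota]\zeta_2u+[\zeta_1,K_\iota][P,\zeta_2]u.
$$

The commutator of $K_\iota$ with a smooth function has order $k-2$ in $t$, uniformly in $\iota$ and $x$. Apply Lemma 3.1 to $z$, commute $\zeta$ with $K_\iota$, and let $\iota\to0$. This gives

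$$
|\zeta u|_{X^k}\le C|\zeta_2Pu|_{Y^{k-1}}+C|\zeta_3u|_{X^{k-1}}.\tag{3.5}
$$

Since $Pu=[P,\psi]w$, estimate (3.3) yields $|\zeta_2Pu|_{Y^{-1}}\le CN_0(w)$. So (3.4) and (3.5) with $k=0$ bound $\psi w$ in $L^2(F_1)$. As $[-t_1,t_1]\times\omega\subset\mathcal K_0$ for small $t_1$, this proves (i).

For the limit in (ii) we have $Pu=0$ in $\mathcal D_0$. Using (3.5) with $k=0$ and then $k=1$ gives $u\in H^1_{\rm loc}(\mathcal D_0)$. Lemma 3.1 with $\eta\to0$ shows that $u=0$ in $\mathcal D_0$. Since also $w=0$ on $(-t_1,t_1)\times\omega$, the data are supported at $x_0$. ∎

The last lemma concerns functions $G(s)$ with values in a Hilbert space. Write $|G|_\gamma$ for the $H^\gamma(\mathbb R)$ norm, and

$$
[G]_{\gamma,\varepsilon}=|G|_{H^\gamma(-\varepsilon,\infty)}+|G|_{H^\gamma(-\infty,\varepsilon)},
$$

where the norm on a half-line is the least norm of an extension. Logarithmic bounds like (3.6) are familiar from domain decomposition [3].

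**Lemma 3.3.** *Let $G\in H^\gamma(\mathbb R)$. If $\gamma\in\{0,1,2,\dots\}$, then $|G|_\gamma\le C[G]_{\gamma,0}$. If $\gamma\in\{-\frac12,\frac12,\frac32,\dots\}$, then*

$$
|G|_\gamma\le C|\log\varepsilon|\,[G]_{\gamma,\varepsilon}\qquad(0<\varepsilon<1/2),\tag{3.6}
$$

$$
\int_0^{1/4}\sigma|G|^2_{\gamma-\sigma}\,d\sigma\le C[G]^2_{\gamma,0}+C|G|^2_{\gamma-1/3}.\tag{3.7}
$$

*Proof.* The first assertion is clear. For $\varepsilon>0$, let $\vartheta$ increase smoothly from $0$ to $1$ on $[-\varepsilon/2,\varepsilon/2]$, with $\vartheta'\le C/\varepsilon$. For $\varepsilon=0$, let $\vartheta$ be the Heaviside function. Let $\Pi_j$ be the Fourier projection onto $2^j\le\langle\tau\rangle<2^{j+1}$, $j\ge0$. For $f\in H^{1/2}$ put $f_k=\Pi_kf$ and $a_k=2^{k/2}|f_k|_0$. We claim that

$$
2^{j/2}|\Pi_j(\vartheta f)|_0\le C\sum_k2^{-|j-k|/2}a_k+C\min\{1,(2^j\varepsilon)^{-1/2}\}\sum_{k<j}a_k.\tag{3.8}
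$$

For $k\ge j$ use $|\vartheta|\le1$. For $k<j$ use

$$
|\Pi_j(\vartheta f_k)|_0\le C2^{-j}\big(|f_k'|_0+|\Pi_j(\vartheta'f_k)|_0\big).
$$

Since $|f_k|_{L^\infty}\le Ca_k$ and $\vartheta'$ has mass one, the last norm is at most $Ca_k\min\{2^{j/2},\varepsilon^{-1/2}\}$. This proves (3.8).

The matrix in the last term of (3.8) has Hilbert–Schmidt norm $O(|\log\varepsilon|)$. So multiplication by $\vartheta$ has norm $O(|\log\varepsilon|)$ on $H^{1/2}$, and by duality on $H^{-1/2}$. If $G_\pm$ are minimal extensions from the two half-lines, then $G=\vartheta G_++(1-\vartheta)G_-$. This gives (3.6) for $\gamma=\pm1/2$.

For $\gamma=1/2$, the left-hand side of (3.7) is comparable to $\sum_j(j+1)^{-2}2^j|\Pi_jG|_0^2$. Hence (3.7) follows from (3.8) with $\varepsilon=0$ and Hardy's inequality for sequences. For larger $\gamma$, apply both estimates to the derivatives of $G$.

It remains to prove (3.7) for $\gamma=-1/2$. Put $f=(1+\partial_s)^{-1}G$ and $f_\pm=(1+\partial_s)^{-1}G_\pm$. Then $f=f_-$ for $s<0$ and $f=f_++ce^{-s}$ for $s>0$, where $|c|\le C(|f|_0+|f_+|_0)$. So $[f]_{1/2,0}\le C[G]_{-1/2,0}+C|G|_{-1}$, and we apply the case $\gamma=1/2$ to $f$. ∎

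## 4 Proof of Theorem 2.1

The steps below are carried out for every $n\ge2$, because they are also needed later. Put

$$
\mu=\frac{n-3}2,\qquad\gamma=\mu+m.
$$

**Step 1. The phase.** Identify $T_{x_0}\Omega$ isometrically with $\mathbb R^n$. For $\theta\in\mathbb S^{n-1}$, let $x_\theta(s)=\exp_{x_0}(s\theta)$, and let $r(\theta)$ be the first positive time at which this geodesic meets $\Gamma$. Up to that time, $\nabla^2d\ge2g$ gives $d(x_\theta(s))\ge s^2$, and $|\nabla\rho|=1$ gives the opposite inequality. Thus $\rho(x_\theta(s))=s$ and $\dot x_\theta=\nabla\rho$.

In a parallel orthonormal frame of $\dot x_\theta^\perp$, let $J$ and $Y$ be the matrix Jacobi fields with $J(0)=0$, $J'(0)=I$, $Y(0)=I$, $Y'(0)=0$. We have $J'=(\nabla^2\rho)J$, and (2.1) gives $\nabla^2\rho\ge1/s$ on $\dot x_\theta^\perp$. Hence $J^TJ\ge s^2I$. The Wronskian identities $J^TJ'=J'^TJ$ and $J'^TY-J^TY'=I$ imply $(J^{-1}Y)'=-(J^TJ)^{-1}$. Since $J^{-1}Y=s^{-1}I+O(s)$,

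$$
J^{-1}Y(s)=s^{-1}I+\int_0^s\big(u^{-2}I-(J^TJ)^{-1}(u)\big)du\ge s^{-1}I.
$$

So $J$ and $Y$ are invertible for $0<s\le r(\theta)$. The geodesics $x_\theta$ are integral curves of $\nabla\rho$ and do not meet again. We may therefore use normal coordinates on the star-shaped open set $\mathcal U=\{s\theta:0\le s<r(\theta)\}$, where $\rho(x)=|x|$.

In case (I), $x_\theta(r(\theta))\in\overline{\Gamma_0}$. Otherwise a boundary defining function $f$, positive in $\Omega$, would satisfy $\nabla\rho\cdot\nabla f\ge-Cf$ near that point, and $f(x_\theta(s))$ could not reach zero. Consequently every ray from the origin meets $\mathcal S$ inside $\mathcal U$.

In case (B), $\nabla\rho$ points strictly outward, so $\mathcal U$ parametrizes all of $\Omega$. We extend the coefficients smoothly and replace $\mathcal U$ by a slightly larger star-shaped normal chart on which $Y$ remains invertible. We then put $\mathcal S=\mathcal U\setminus\overline\Omega$.

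In both cases, a partition of unity in $\theta$ gives $\beta\in C_c^\infty(\mathbb R\times\mathbb S^{n-1})$ such that

$$
\beta=1\text{ near }t=0,\qquad t\theta\in\mathcal U\text{ on }\operatorname{supp}\beta,\qquad t\theta\in\mathcal S\text{ on }\operatorname{supp}\beta_t.
$$

Let $\mathcal U'\subset\mathcal U$ be a compact star-shaped set containing all these points $t\theta$ in its interior. The hyperplane $\theta^\perp$ has zero second fundamental form at the origin. So the transversal differential of its normal exponential map along $\mathbb R\theta$ is $Y$. By the inverse function theorem and compactness, this map defines a smooth signed distance $\Phi(x,\theta)$ on a convex neighborhood of the segment $\mathbb R\theta\cap\mathcal U'$, of width independent of $\theta$. It satisfies

$$
|\nabla\Phi|=1,\qquad\Phi(s\theta,\theta)=s,\qquad\Phi(x,-\theta)=-\Phi(x,\theta),\qquad|\Phi(x,\theta)|\le\rho(x).\tag{4.1}
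$$

The last inequality follows by integrating along the radial segment from $0$ to $x$. We extend $\Phi$ to be homogeneous of degree one in $\xi=|\xi|\theta$.

**Step 2. Two bounds for oscillatory integrals.** Differentiating $|\nabla\Phi|^2=|\xi|^2$ in $\xi$ shows that

$$
(t,x)\mapsto\partial_\xi\big(\Phi(x,\xi)-t|\xi|\big)
$$

is constant along the flow of $\partial_t+\nabla\Phi(\cdot,\theta)$. At the origin its $x$-derivative is the identity. It is therefore a submersion near the ray $\{(t,t\theta)\}$, and it restricts to a local diffeomorphism on any hypersurface $H$ transversal to the flow.

Let $k(t,x,\theta)$ be smooth and compactly supported near these rays, with $H$ transversal on its support. Define $I_kf(s,\theta)$ through its Fourier transform in $s$:

$$
\widehat{I_kf}(\tau,\theta)=\int_He^{-i\tau(\Phi(x,\theta)-t)}kf.
$$

A Fourier integral operator of order zero, whose canonical relation is locally the graph of a canonical transformation, is locally bounded on $H^\sigma$ [11, Section 25.3]. We apply this with $\xi=\tau\theta$ for $\tau\ge1$, and take conjugates for $\tau\le-1$. The range $|\tau|\le1$ is trivial. Viewing $I_kf$ as a function of $s$ with values in $L^2(\mathbb S^{n-1})$, we get

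$$
|I_kf|_{\mu+1+\sigma}\le C|f|_{H^\sigma(H)}.\tag{4.2}
$$

We use this for $H=\{t=\text{const}\}$. In case (B) we also use it for $H=\mathbb R\times\Gamma$, which is transversal because $\partial_\nu\rho>0$.

Next let $\mathcal Ff(\xi)=\int e^{-i\Phi(x,\xi)}f\,dx$ for $f$ supported near $x_0$. There $\Phi(x,\xi)-\Phi(y,\xi)=(x-y)\cdot\Xi(x,y,\xi)$, where $\xi\mapsto\Xi$ is a homogeneous diffeomorphism close to the identity. Changing variables shows that $\mathcal F^*\langle\xi\rangle^{2\sigma}\mathcal F$ is a pseudodifferential operator of order $2\sigma$ with positive principal symbol. By Gårding's inequality,

$$
|f|_{H^\sigma}\le C|\langle\xi\rangle^\sigma\mathcal Ff|_{L^2(|\xi|\ge1)}+C|f|_{H^{\sigma-1}}.\tag{4.3}
$$

Both bounds are uniform for bounded $\sigma$.

**Step 3. The plane wave profile.** Let $\chi$ equal $1$ near $x_0$ and have small support. Solve the transport equation

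$$
2a_t+2\nabla\Phi\cdot\nabla a+\big(\Delta_g\Phi-B(t-\Phi)\big)a=0,\qquad a(0,x,\theta)=\chi(x).
$$

On $\operatorname{supp}\beta$, the function $a(t,\cdot,\theta)$ is supported as close to $t\theta$ as we wish. So in case (I) we may assume that $\beta_ta$ is supported in $(-T/2,T/2)\times(\omega\setminus\omega_0)$. In case (B) we may assume that it vanishes on $\mathbb R\times\overline\Omega$. For $v=\beta ae^{-i\tau(\Phi-t)}$,

$$
P^*v=e^{-i\tau(\Phi-t)}\big(2i\tau\beta_ta+P^*(\beta a)\big).
$$

Define $G=G_w$ by $\widehat G(\tau,\theta)=\mathcal W(w,v)$. Since $\Phi$ is odd in $\xi$,

$$
\widehat G(\tau,\theta)=\mathcal F(\chi w_1)(\tau\theta)-i\tau\mathcal F(\chi w_0)(\tau\theta)+\widehat{I_kw_0}(\tau,\theta),\qquad k=(b^0a-a_t)|_{t=0}.
$$

By (4.2),

$$
|G|_{\mu+\sigma}\le C\|w\|_\sigma.\tag{4.4}
$$

Taking the sum and the difference of the values at $(\tau,\theta)$ and $(-\tau,-\theta)$ separates the first two terms of $\widehat G$. Hence (4.2), (4.3) and Lemma 3.2(i) give

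$$
\|w\|_\sigma\le C|G|_{\mu+\sigma}+CN_0(w)+C\|w\|_{m-1/3},\qquad m-\tfrac14\le\sigma\le m.\tag{4.5}
$$

Formula (3.2) gives two representations $G=M_\pm f+R_\pm w$, where $f=w$ in case (I) and $f=\partial_\nu w$ in case (B). Here

$$
\widehat{R_\pm w}=\pm\int_{\pm t>0}\int_\Omega e^{-i\tau(\Phi-t)}P^*(\beta a)\,w,
$$

$$
\widehat{M_\pm f}=\pm2i\tau\int_{\pm t>0}\int_\Omega e^{-i\tau(\Phi-t)}\beta_taf\quad\text{in (I)},\qquad
\widehat{M_\pm f}=\mp\int_{\pm t>0}\int_\Gamma e^{-i\tau(\Phi-t)}\beta af\quad\text{in (B)}.
$$

By (4.2),

$$
|M_\pm f|_\gamma\le C|f|_{L^2},\qquad|R_\pm w|_{\mu+1+\sigma}\le C\|w\|_\sigma,\tag{4.6}
$$

where $-1/3\le\sigma\le0$ in case (I) and $\sigma=0$ in case (B).

Now we use the last inequality in (4.1). If $t\ge\rho+\varepsilon$, then $\Phi-t\le-\varepsilon$. If $t\le-\rho-\varepsilon$, then $\Phi-t\ge\varepsilon$. Therefore

$$
M_\pm f=M_\pm(\mathbf 1_{\mathcal D_\varepsilon}f)\qquad\text{on }\{\pm s>-\varepsilon\},
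$$

and the right-hand side involves only observed values. For small $\varepsilon\ge0$ we conclude that

$$
\begin{aligned}
[G]_{\gamma,\varepsilon}&\le CN_\varepsilon(w)+|R_+w|_{H^\gamma(-\varepsilon,\infty)}+|R_-w|_{H^\gamma(-\infty,\varepsilon)}\\
&\le CN_\varepsilon(w)+C\|w\|_{m-1/3}.
\end{aligned}\tag{4.7}
$$

**Step 4. Gluing and compactness.** The number $\gamma$ is a nonnegative integer for odd $n$, and a half-integer $\ge-1/2$ for even $n$. Combining Lemma 3.3 with (3.1), (4.4), (4.5) and (4.7), we obtain

$$
\|w\|_m\le CN_0(w)+C\|w\|_{m-1/3}\qquad(n\text{ odd}),\tag{4.8}
$$

$$
\|w\|_{\log}\le CN_0(w)+C\|w\|_{m-1/3}\qquad(n\text{ even}).\tag{4.9}
$$

Both left-hand sides control $\|w\|_{m-1/4}$. Suppose that $\|w^j\|_{m-1/3}=1$ and $N_0(w^j)\to0$. The data are then bounded in $\mathcal H^{m-1/4}$, so a subsequence converges in $\mathcal H^{m-1/3}$ to a nonzero limit. This contradicts Lemma 3.2(ii) unless $(n,m)=(2,0)$. Hence

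$$
\|w\|_{m-1/3}\le CN_0(w)\qquad\text{if }(n,m)\ne(2,0).\tag{4.10}
$$

Theorem 2.1 follows from (4.8) and (4.10). ∎

## 5 Proof of Theorem 2.2

Assertion (ii) follows from (4.9) and (4.10). For the other assertions we construct, for large $L$, solutions $w_L$ such that

$$
\|w_L\|_m^2\ge cL,\qquad\|w_L\|_{m+1/3}\le e^{CL},\qquad N_\varepsilon(w_L)^2\le C/L\quad\text{for }\varepsilon=e^{-5L}.\tag{5.1}
$$

The Euclidean model is a radial wave spread over many dyadic frequencies, as in [6]. We transfer it to $P$ by Hadamard's transport equation.

**Step 1. Approximate solutions.** Fix a nonzero smooth function $A_0$ supported in $[1,4]$. Put $A(\lambda)=A_0(L^{-1}\log\lambda)$ and $j(r)=\int_{\mathbb S^{n-1}}e^{ir\theta_1}d\theta$. In normal coordinates define

$$
W(t,x)=\int_0^\infty A(\lambda)\lambda^{n/2-1-m}j(\lambda\rho)\cos\Big(\lambda t-\frac{n\pi}4-\frac{m\pi}2\Big)d\lambda.
$$

This is a radial solution of the Euclidean wave equation. Thus $PW=\widetilde BW+pW$, where $\widetilde B=B-\nabla\log\sqrt{\det g}$. Set

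$$
U(t,x)=\exp\Big(-\frac14\int_0^1\big[\widetilde B(t^2-\rho^2)\big](st,sx)\frac{ds}s\Big).
$$

This function is smooth and positive near the origin, where it equals $1$. We have

$$
P(UW)=(PU)W+ZW,\qquad Z=U\widetilde B+2U_t\partial_t-2\nabla U,
$$

and the choice of $U$ gives $Z(t^2-\rho^2)=0$. So $(Zt,Z\rho)$ is parallel to $(\rho,t)$, and

$$
|ZW|\le C\,\frac{|\rho W_t+tW_\rho|}{|t|+\rho}.\tag{5.2}
$$

Decompose $W=\sum W_N$ smoothly into dyadic frequencies $\lambda\sim N\ge e^L/2$. Then $W_N=N^{n/2-m}V_N(Nt,Nx)$, where the data of the free waves $V_N$ have uniformly smooth Fourier transforms supported in a fixed annulus. The same is true of $(x_i\partial_t+t\partial_i)V_N$. Stationary phase on the sphere and integration by parts in $\lambda$ give, for every $M$,

$$
|W_N|+N^{-1}|\nabla_{t,x}W_N|+|(\rho\partial_t+t\partial_\rho)W_N|\le C_MN^{-m}\Theta_N,
$$

$$
\Theta_N=N^{n/2}\langle N(|t|+\rho)\rangle^{-(n-1)/2}\langle N(|t|-\rho)\rangle^{-M}.
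$$

We use (5.2) for $W_N$ where $|t|+\rho\ge1/N$, and the gradient bound elsewhere. This yields

$$
|P(UW_N)|\le CN^{-m}(|t|+1/N)^{-1}\Theta_N.
$$

For bounded $t$ and $1\le r\le2$, direct integration gives $|\Theta_N(t)|_{L^r}\le CN^{1/2-1/r}$.

Fix a small $r_0>0$ and a cutoff $\chi_1$ equal to $1$ for $\rho\le4r_0$ and supported in $\rho<5r_0$. For $|t|\le3r_0$, terms containing derivatives of $\chi_1$ decay rapidly in $N$. If $m=1$ we take $r=2$. If $m=0$ we take $1/r=1/2+1/(2n)$, so that $L^r(\Omega)\subset H^{-1}(\Omega)$. In both cases

$$
|P(\chi_1UW)|_{L^1(-3r_0,3r_0;H^{m-1})}\le C\sum_NN^{-1/(2n)}\log N\le Ce^{-cL}.
$$

Let $w_L$ be the exact solution with the same Cauchy data as $\chi_1UW$ at $t=0$. For $|t|\le3r_0$, the two differ by $O(e^{-cL})$ in $\mathcal H^m$. By Plancherel's theorem,

$$
\int_0^{r_0}|\partial_t^mW(t)|^2_{L^2(\mathbb R^n)}dt=c_n\int_0^\infty A(\lambda)^2\int_0^{r_0}\cos^2\Big(\lambda t-\frac{n\pi}4\Big)dt\,\frac{d\lambda}\lambda\ge cL.
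$$

The contribution of $\rho\ge4r_0$ is negligible, so the energy estimate gives the first bound in (5.1). The second holds because $\lambda\le e^{4L}$ on $\operatorname{supp}A$.

**Step 2. Smallness outside the cone.** Put

$$
k(s)=\int_0^\infty A(\lambda)\lambda^{-1/2}\cos(\lambda s+\pi/4)\,d\lambda.
$$

Recall that $j(r)=c_nr^{-(n-1)/2}\cos(r-(n-1)\pi/4)+O(r^{-(n+1)/2})$, with the corresponding expansion for $j'$. Since $n$ is even, we obtain, for $r_0\le\rho\le2r_0$,

$$
\partial_t^mW=\frac{c_n}2\rho^{-(n-1)/2}\big[k(\rho-t)+(-1)^{n/2}k(\rho+t)\big]+O(e^{-cL}).\tag{5.3}
$$

This is the only use of parity in the construction. If $m=1$, then $W_\rho$ has the same expansion with the sign of $k(\rho-t)$ reversed, and $W=O(e^{-cL})$ there.

Let $F(r)=\int_0^ru^{-1/2}\cos(u+\pi/4)\,du$. The Fresnel integrals give $F(\infty)=0$, so $|F(r)|\le C\min\{r^{1/2},r^{-1/2}\}$. For $s>0$, integration by parts gives

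$$
s^{1/2}k(s)=-\int_0^\infty\lambda A'(\lambda)F(\lambda s)\frac{d\lambda}\lambda.
$$

By Young's inequality on the multiplicative group,

$$
\int_0^\infty k^2ds\le C\int_0^\infty|\lambda A'|^2\frac{d\lambda}\lambda\le\frac CL.
$$

Also $|k|\le Ce^{2L}$, so $\int_{-\varepsilon}^0k^2ds\le Ce^{-L}$. In $\mathcal D_\varepsilon$ both $\rho-t$ and $\rho+t$ exceed $-\varepsilon$. Hence (5.3) implies

$$
|w_L|^2_{H^m(\mathcal D_\varepsilon\cap\{r_0<\rho<2r_0\})}\le C/L.\tag{5.4}
$$

We now pass to the observation region. Let $\psi_1(x)$ vanish for $\rho\le r_0$ and equal $1$ for $\rho\ge2r_0$. Let $y$ be the Dirichlet solution with the same data as $\psi_1w_L$ and with

$$
Py=[P,\psi_1](\mathbf 1_{\mathcal D_\varepsilon}w_L)\quad(m=0),\qquad Py=\mathbf 1_{\mathcal D_\varepsilon}[P,\psi_1]w_L\quad(m=1).
$$

Its data are $O(e^{-cL})$ in $\mathcal H^m$. By (5.4) its source is $O(L^{-1/2})$ in $L^2_tH^{m-1}$. Therefore $N_\varepsilon(y)^2\le C/L$.

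The difference $\psi_1w_L-y$ has zero data and a source supported in $\{|t|\ge\rho+\varepsilon\}$. Since $|\nabla\rho|=1$, it vanishes in $\mathcal D_\varepsilon$ by finite propagation speed. The observation region lies in $\mathcal D_\varepsilon\cap\{\rho>2r_0\}$ for small $r_0$. So $N_\varepsilon(w_L)=N_\varepsilon(y)$, which proves (5.1).

**Step 3. Proof of (i).** The first two bounds in (5.1) hold for the data at any fixed time. By the second, the part of these data in the spectral range $\mathcal A>e^{C'L}$ has $\mathcal H^m$ norm at most $1$, if $C'$ is large. So the $\mathcal H^m$ norm of $\Lambda^{-\kappa}$ applied to the data is at least $cL^{1/2-\kappa}$. On the other hand $N_0(w_L)\le CL^{-1/2}$. This proves (i).

**Step 4. Proof of (iii).** Let $(n,m)=(2,0)$. Choose a smooth function $A_1$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $e_L$ have the smooth data

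$$
\big(0,\ \chi_1U(0,\cdot)\,A_1(L^{-1}\log|D_x|)\boldsymbol\delta_{x_0}\big).
$$

Then $\|e_L-E\|_{-1/4}\to0$. Moreover $e_{2L}-e_L=(2\pi)^{-2}w_L$ for the choice $A_0(y)=A_1(y/2)-A_1(y)$. Since $E=0$ in $\mathcal D_0$, telescoping gives

$$
N_0(e_L)\le C\sum_{i\ge0}(2^iL)^{-1/2}\longrightarrow0.
$$

Put $\mathfrak c(w)=\langle w_1,\chi\rangle$, so that $\mathfrak c(E)=1$. We claim that

$$
\|w-\mathfrak c(w)E\|_{-1/3}\le CN_0(w).
$$

Otherwise there are $w^j$ for which the left-hand side equals $1$ and $N_0(w^j)\to0$. Put $\tilde w^j=w^j-\mathfrak c(w^j)e_{L_j}$. If the $L_j$ are large enough, then

$$
\|\tilde w^j\|_{-1/3}\to1,\qquad N_0(\tilde w^j)\to0,\qquad\mathfrak c(\tilde w^j)\to0.
$$

By (4.9) and Lemma 3.2(ii), a subsequence converges in $\mathcal H^{-1/3}$ to a nonzero multiple of $E$ on which $\mathfrak c$ vanishes. This is impossible, and the claim follows.

Finally apply (4.9) to $w-\mathfrak c(w)e_L$ and let $L\to\infty$. Fatou's lemma and the claim give

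$$
\|w-\mathfrak c(w)E\|_{\log}\le CN_0(w).\tag{5.5}
$$

This completes the proof. ∎

## 6 Proof of Theorem 2.3

The lower bound is (5.1) with $L=|\log\varepsilon|/5$. If $(n,m)\ne(2,0)$, then (4.5), (3.6), (4.7) and (4.10) give

$$
\|w\|_m\le C|\log\varepsilon|\big(N_\varepsilon(w)+\|w\|_{m-1/3}\big)\le C|\log\varepsilon|\,N_\varepsilon(w).
$$

Now let $(n,m)=(2,0)$, so that $\mu=\gamma=-1/2$. Write $w=\mathfrak cE+w'$ with $\mathfrak c=\mathfrak c(w)$. Then $|\mathfrak c|\le C\|w\|_0$, and $\|w'\|_{-1/4}\le CN_0(w)$ by (5.5). Since $\widehat{G_E}=1$, estimate (4.4) for $w'$ gives $|\mathfrak c|\le C|G_w|_{-3/4}+CN_0(w)$. This bounds the last term in (4.5), and we get

$$
\|w\|_0\le C|G_w|_{-1/2}+CN_0(w).\tag{6.1}
$$

By (4.6), $R_\pm E$ belongs to $L^2$. It vanishes for $\pm s>0$, because $E$ is supported in $\{|t|\ge\rho\}$. Hölder's inequality and the embedding $L^{4/3}(\mathbb R)\subset H^{-1/2}(\mathbb R)$ therefore give

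$$
|R_\pm E|_{H^{-1/2}(\{\pm s>-\varepsilon\})}\le C\varepsilon^{1/4}.
$$

Also $|R_\pm w'|_{-1/2}\le CN_0(w)$. From the first line of (4.7), together with (3.6) and (6.1), we obtain

$$
\|w\|_0\le C|\log\varepsilon|\big(N_\varepsilon(w)+\varepsilon^{1/4}\|w\|_0\big).
$$

The last term is absorbed for small $\varepsilon$. ∎

## 7 Proof of Theorem 2.4

Now $B\in W^{1,\infty}$ and $p\in L^\infty$. Choose smooth fields $B_\iota$, bounded in $W^{1,\infty}$, with $|B-B_\iota|_{L^\infty}\le\iota$. Put $P_\iota=-\Box+B_\iota$.

**Step 1. Comparison.** Take a sequence of data of norm one tending weakly to zero in $\mathcal H^0$. Let $w^j$ and $w^j_\iota$ be the corresponding solutions for $P$ and $P_\iota$. Write $w^j_t=\operatorname{div}F^j$, where $F^j=-\nabla\mathcal A^{-1}w^j_t$. Then

$$
P_\iota(w^j-w^j_\iota)=\operatorname{div}\big((b^0_\iota-b^0)F^j+(b_\iota-b)w^j\big)+f^j,
$$

where $f^j$ is linear in $(F^j,w^j)$ with bounded coefficients. For each $t$, $f^j(t)$ tends to zero weakly in $L^2$, hence strongly in $H^{-1}$. The energy estimate and dominated convergence give

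$$
\limsup_jN_0(w^j-w^j_\iota)\le C\iota,\tag{7.1}
$$

with $C$ independent of $\iota$ and of the sequence.

**Step 2. Even dimensions.** The normalized data of the solutions $w_L$ constructed for $P_\iota$ tend weakly to zero, since their frequencies tend to infinity. If (1.2) held for $P$, then (5.1) and (7.1) would give $1\le C\iota$ for every $\iota>0$. So (1.2) fails.

**Step 3. Odd dimensions.** For sequences as in Step 1 we claim that

$$
1\le C_0\limsup_jN_0(w^j_\iota),\tag{7.2}
$$

with $C_0$ independent of $\iota$. We follow the proof of (4.8) for $P_\iota$. Compact terms tend to zero for fixed $\iota$, so only three constants matter.

- The coefficient of $N_0$ in Lemma 3.2(i) comes from Lemma 3.1, from (3.3) with $k=0$, and from the energy estimate for $P_\iota^*$. It depends only on $|B_\iota|_{W^{1,\infty}}$.
- The coefficient of $|G|_\mu$ in (4.5) comes from (4.3), which does not involve $B_\iota$.
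- For $\sigma=0$, the operator in (4.2) has norm at most $C\sup|k|$ modulo compact operators. Indeed, after a fixed partition of unity, its product with its adjoint is a pseudodifferential operator of order zero with principal symbol bounded by $C\sup|k|^2$. The amplitudes $a$ are uniformly bounded, and $\mathbf 1_{\mathcal K_0}w^j_\iota(t)$ tends weakly to zero for each $t$. By dominated convergence in $t$, the constant for $M_\pm$ in (4.6) is uniform in the limit $j\to\infty$.

This proves (7.2).

Next, a solution of $Pw=0$ with data in $\mathcal H^0$ and $N_0(w)=0$ is zero. The proof of Lemma 3.2(ii) applies, using only (3.3) with $k=0$, (3.5) with $k=1$, and Lemma 3.1. For $k=1$, $K_\iota$ is a mollifier, so its commutator with a Lipschitz function is uniformly bounded from $Y^{-1}$ to $Y^0$ by Friedrichs' lemma. Its commutator with $p$ is bounded on $Y^0$.

If (1.2) failed, there would be data of norm one with $N_0(w^j)\to0$. By the uniqueness just proved, they tend weakly to zero. Then (7.1) and (7.2) give $1\le CC_0\iota$ for every $\iota>0$, a contradiction. ∎

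## 8 Appendix A

**Proof of Lemma 3.1.** After a cutoff, mollification in $t$ and elliptic regularity reduce the proof to $z\in H^2$. Let $\langle\cdot,\cdot\rangle$ and $D$ denote the Lorentzian metric $g-dt^2$ and its connection, and put $|\partial z|^2=z_t^2+|\nabla z|^2$.

Choose $c>0$ with $d-t^2>4c$ on $F$, and $\alpha\in(0,1)$ with $(1-\alpha)\max d<c$. Set

$$
\phi=d-\alpha t^2,\qquad\mathcal Q(c)=\{\phi\ge c\}.
$$

Then $F\subset\{\phi>4c\}$, and $F'=\mathcal Q(c)$ is a compact subset of $\mathcal D_0$. By (2.1),

$$
D^2\phi(Dz,Dz)-(1+\alpha)\langle Dz,Dz\rangle\ge(1-\alpha)|\partial z|^2,\qquad\langle D\phi,D\phi\rangle\ge4\phi.\tag{8.1}
$$

For smooth $\ell$ and $\Psi$, put $k=\Box\ell-\Psi$ and $\mathcal Mz=2\langle D\ell,Dz\rangle+kz$. If $z$ or the pair $(\ell,\Psi)$ has compact support in time, integration by parts gives

$$
\int\big[2D^2\ell(Dz,Dz)-\Psi\langle Dz,Dz\rangle\big]=-\int\Box z\,\mathcal Mz+\frac12\int(\Box k)z^2+\int_{\mathbb R\times\Gamma}\partial_\nu\ell\,|\partial_\nu z|^2.\tag{8.2}
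$$

First take $\ell=f(\phi)$ and $\Psi=2(1+\alpha)f'(\phi)$, where $f=0$ on $(-\infty,c]$ and $f'(r)=e^{\lambda r-1/(r-c)}$ for $r>c$. Since $f''\ge\lambda f'$, the left-hand side of (8.2) is at least

$$
\int f'(\phi)\big[2(1-\alpha)|\partial z|^2+2\lambda\langle D\phi,Dz\rangle^2\big].
$$

On the right substitute $-\Box z=Pz-Bz-pz$. For a large fixed $\lambda$, the term $2f'(\phi)\,Bz\,\langle D\phi,Dz\rangle$ is absorbed. Also $\int kz\,Bz=-\frac12\int\operatorname{div}(kB)z^2$, and $\partial_\nu\ell\le0$ outside $\mathbb R\times\Gamma_0$. Thus

$$
|z|_{H^1(\mathcal Q(2c))}\le C\mathcal E+C|z|_{L^2(F')},\qquad
\mathcal E=|Pz|_{L^2(F')}+|\partial_\nu z|_{L^2(F'\cap(\mathbb R\times\Gamma_0))}.\tag{8.3}
$$

Next take $\ell=\lambda\phi$ and $\Psi=2(1+\alpha)\lambda$, with a new large parameter $\lambda$. Let $y=\zeta(\phi)z$, where $\zeta=0$ on $(-\infty,2c]$ and $\zeta=1$ on $[3c,\infty)$. With $v=e^\ell y$ and $A=\langle D\ell,D\ell\rangle-\Psi$,

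$$
e^\ell\Box y=(\Box v+Av)-\mathcal Mv,\qquad\text{so}\qquad\frac12\int e^{2\ell}|\Box y|^2\ge-\int(\Box v+Av)\mathcal Mv.
$$

By (8.1), for large $\lambda$,

$$
-\int Av\,\mathcal Mv=\int\big(\langle D\ell,DA\rangle+\Psi A\big)v^2\ge c\lambda^3\int v^2.
$$

We combine this with (8.2) for $v$ and absorb the lower order terms of $P$. This gives

$$
\int e^{2\lambda\phi}\big(\lambda|\partial y|^2+\lambda^3y^2\big)\le C\int e^{2\lambda\phi}|Py|^2+C\lambda\int_{\mathbb R\times\Gamma_0}e^{2\lambda\phi}|\partial_\nu y|^2.
$$

The commutator $[P,\zeta(\phi)]$ is supported in $\{2c\le\phi\le3c\}$. Hence

$$
|z|_{H^1(F)}\le Ce^{C\lambda}\mathcal E+Ce^{-c\lambda}|z|_{H^1(\mathcal Q(2c))}.
$$

Insert (8.3) and take $\lambda$ large in terms of $\eta$. The lower order coefficients have entered only through $|B|_{W^{1,\infty}}$ and $|p|_{L^\infty}$. ∎

## References

[1] S. A. Avdonin and S. A. Ivanov, Controllability types of a circular membrane with rotationally symmetric data, *Control Cybernet.* 28 (1999), no. 3.

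[2] C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, *SIAM J. Control Optim.* 30 (1992), 1024–1065.

[3] J. H. Bramble, J. E. Pasciak and A. H. Schatz, The construction of preconditioners for elliptic problems by substructuring. I, *Math. Comp.* 47 (1986), 103–134.

[4] N. Burq and P. Gérard, Stabilization of wave equations on the torus with rough dampings, *Pure Appl. Anal.* 2 (2020), 627–658.

[5] C. Collot, T. Duyckaerts, C. Kenig and F. Merle, On channels of energy for the radial linearised energy critical wave equation in the degenerate case, *Int. Math. Res. Not.* (2023).

[6] R. Côte, C. Kenig and W. Schlag, Energy partition for the linear radial wave equation, *Math. Ann.* 358 (2014), 573–607.

[7] R. Côte and C. Laurent, Concentration close to the cone for linear waves, arXiv:2109.08434.

[8] T. Duyckaerts, C. Kenig and F. Merle, Universality of the blow-up profile for small type II blow-up solutions of the energy-critical wave equation: the nonradial case, *J. Eur. Math. Soc.* 14 (2012), 1389–1454.

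[9] X. Fu and Z. Liao, Observability estimate for the wave equation with variable coefficients, arXiv:2112.09537.

[10] X. Fu, J. Yong and X. Zhang, Exact controllability for multidimensional semilinear hyperbolic equations, *SIAM J. Control Optim.* 46 (2007), 1578–1614.

[11] L. Hörmander, *The Analysis of Linear Partial Differential Operators IV*, Springer, 1985.

[12] V. K. Jena, Carleman estimate for ultrahyperbolic operators and improved interior control for wave equations, arXiv:2006.16199.

[13] V. K. Jena and A. Shao, Control of waves on Lorentzian manifolds with curvature bounds, arXiv:2112.09539.

[14] J. Le Rousseau, G. Lebeau, P. Terpolilli and E. Trélat, Geometric control condition for the wave equation with a time-dependent observation domain, *Anal. PDE* 10 (2017), 983–1015.

[15] J.-L. Lions, *Contrôlabilité exacte, perturbations et stabilisation de systèmes distribués*, Tome 1, Masson, 1988.

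[16] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications I*, Springer, 1972.

[17] D. L. Russell, A unified boundary controllability theory for hyperbolic and parabolic partial differential equations, *Stud. Appl. Math.* 52 (1973), 189–211.

[18] A. Shao, On Carleman and observability estimates for wave equations on time-dependent domains, arXiv:1805.07859.

[19] S. Xiang, Asymptotic observable symmetry for spacetime observability of waves I: The disc, arXiv:2610.31477.

[20] X. Zhang, Explicit observability estimate for the wave equation with potential and its application, *Proc. R. Soc. Lond. A* 456 (2000), 1101–1115.
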